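# Variance-Dependent Regret Bounds for Convex Bandits: The Optimal Rate and the Price of Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear bandits, Zhao et al. (2023) showed that the number of rounds $K$ in the minimax regret $d\sqrt K$ can be replaced by the total noise variance $\Lambda$, efficiently and without knowing the variances. We determine the corresponding rate for convex losses. We give a polynomial-time algorithm that is not told the variances and has regret $\tilde O(d^{3/2}\sqrt\Lambda+d^2)$ for Lipschitz convex losses on any convex body. We also prove a lower bound of $\Omega(d^{3/2}\sqrt\Lambda)$ for long horizons, which holds even for quadratic losses and revealed variances. The optimal exponent of the dimension is therefore $3/2$. The largest exponent in earlier lower bounds for a fixed convex loss was $4/3$. The same arguments show that the minimax regret for Bernoulli losses with optimal mean zero is $\tilde\Theta(d^3)$.

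For convex quadratics with a minimizer in the inner half of the unit ball, we also find the joint dependence on $K$ and $\Lambda$, which is $\tilde\Theta(\min\{d^{3/2}\sqrt\Lambda,\ d^{5/4}(K\Lambda)^{1/4}\})$. Their worst-case regret is thus $\tilde\Theta(d^{5/4}\sqrt K)$, and replacing $K$ by $\Lambda$ costs a factor $d^{1/4}$ that no algorithm can avoid.

## 1 Introduction

A worst-case regret bound charges the learner for maximal noise in every round. A variance-dependent bound charges it for $\Lambda=\sum_{k\le K}\sigma_k^2$, where $\sigma_k^2$ is the conditional variance of the noise in round $k$. For linear bandits, a sequence of papers (Zhou et al., 2021; Zhang et al., 2021; Kim et al., 2022; Zhou and Gu, 2022) led to the algorithm SAVE of Zhao et al. (2023), whose regret is $\tilde O(d\sqrt\Lambda+d)$. SAVE is efficient, needs no variance information, and keeps the factor $d$ of the worst-case rate. Its authors left nonlinear models to future work.

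Later extensions to nonlinear classes rely on a bounded eluder dimension. This excludes convex functions, whose eluder dimension is exponential in $d$. Convex bandits nevertheless admit $\tilde O(d^{3/2}\sqrt K)$ regret (Lattimore and György, 2023; Lattimore, 2024), and the best lower bound for a fixed loss is $\tilde\Omega(d^{4/3}\sqrt K)$ (Rajaraman and Han, 2026). This leads to the following question.

> *What is the optimal variance-dependent regret for convex losses, and is it always the worst-case regret with $K$ replaced by $\Lambda$?*

### 1.1 Our Contributions

We show that the optimal rate is $\tilde\Theta(d^{3/2}\sqrt\Lambda)$, and that it is attainable in polynomial time with unknown variances. The answer to the second part of the question is negative, already for convex quadratics. Table 1 summarizes the results.

**Table 1.** Regret with bounded noise. The class $\mathcal Q$ of convex quadratics is defined in Section 3.1. The lower bounds require $K$ to be large enough.

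| Losses | Source | Regret | Variances |
|---|---|---|---|
| Linear | Zhao et al. (2023) | $\tilde O(d\sqrt\Lambda+d)$ | Unknown |
| Convex | Lattimore (2024) | $\tilde O(d^{3/2}\sqrt K)$ | Not used |
| Convex | Rajaraman and Han (2026) | $\tilde\Omega(d^{4/3}\sqrt K)$ | Not used |
| Lipschitz convex | **Theorem 2.1** | $\tilde O(d^{3/2}\sqrt\Lambda+d^2)$ | Unknown |
| Lipschitz convex | **Theorem 3.1** | $\Omega(d^{3/2}\sqrt\Lambda)$ | Revealed |
| Convex, Bernoulli, $\min f=0$ | **Corollary 2.2, Theorem 3.2** | $\tilde\Theta(d^3)$ | Unknown |
| $\mathcal Q$ | **Corollary 3.4** | $\tilde\Theta(\min\{d^{3/2}\sqrt\Lambda,\,d^{5/4}(K\Lambda)^{1/4}\})$ | Budget $\Lambda$ known |

The proofs rest on three ideas.

- **Variance proportional to regret.** The adversary spends variance in proportion to the posterior expected loss of the chosen action. Every action then buys a bounded amount of information per unit of regret.
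- **A log-determinant potential for Fisher information.** One matrix controls both the cost of exploring a direction and the information gained by doing so. The resulting lower bound loses no logarithmic factors.
- **A self-bounding Newton method.** The step size is set from differences of observations. The part of these differences that is not noise is bounded by the regret itself. Constraints are handled by steps that use no observations, so they do not amplify the noise.

### 1.2 Related Work

**Heteroscedastic bandits.** He and Gu (2025) prove variance-dependent lower bounds for linear contextual bandits. Jia et al. (2024) and Pacchiano (2025) treat classes of bounded eluder dimension. Jia et al. also show that contextual problems with few actions can become harder when the variance is chosen after the action. Our lower bound exhibits a related effect with one fixed loss and no contexts.

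**Algorithms for convex bandits.** Our algorithm modifies the online Newton method of Lattimore and György (2023), Fokkema et al. (2024) and Lattimore (2024, Chapter 10). The Gaussian derivative estimates, the Newton update and the substance of Lemma A.1 come from these works, which build on Bubeck et al. (2017). The step size is of AdaGrad type (Duchi et al., 2011). Zhan et al. (2025) analyze a Newton method under noise that vanishes near the minimizer, and He and Zhang (2026) study efficient algorithms on general convex bodies. We know of no earlier bound in terms of an arbitrary unknown variance sequence.

**Lower bounds for convex bandits.** Shamir (2013) proved $\Omega(d\sqrt K)$ for quadratics. Rajaraman and Han (2026) hide the objective behind an unknown linear relation between two blocks of coordinates. We take from them this hidden relation, and the idea of measuring knowledge of it by Fisher information. The preprint arXiv:2612.50388 finds that such hidden-tube losses have long-horizon exponent at most $4/3$, and asks whether other losses force more. We reach $3/2$ through the choice of noise, so our result leaves that constant-variance question open.

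**Notation.** $\mathbb B$ is the Euclidean unit ball, $\|x\|_A^2=x^\top Ax$, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. For a function $q$, we write $\|q\|_p=(\mathbb E|q(Z)|^p)^{1/p}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A tilde hides factors polylogarithmic in $d$, $K$ and the parameters $1/\rho$, $1/\delta$ introduced below.

## 2 Variance-Aware Learning for Convex Bandits

### 2.1 Problem Setup

The action set $\mathcal X$ is a known convex body with $\rho\mathbb B\subseteq\mathcal X\subseteq\mathbb B$. The unknown loss $f:\mathcal X\to[0,1]$ is convex and attains its minimum $f^*$ at $x^*$. Its Lipschitz constant $G$ is unknown and may be infinite.

In round $k$ the learner plays $x_k\in\mathcal X$ and observes $\ell_k=f(x_k)+\epsilon_k$. Let $\mathcal F_k$ contain the past, the action $x_k$, and the learner's random draws so far. We use the noise model of Zhao et al. (2023):
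$$|\epsilon_k|\le R,\qquad \mathbb E[\epsilon_k\mid\mathcal F_k]=0,\qquad \mathbb E[\epsilon_k^2\mid\mathcal F_k]=\sigma_k^2 .$$
The variances may depend on the history and on the current action. Only $R$ is known. We write
$$\Lambda_K=\sum_{k=1}^K\sigma_k^2,\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\big(f(x_k)-f^*\big).$$

### 2.2 Technical Challenges

SAVE estimates the total variance from the residuals of a fitted linear model. A convex function cannot be fitted from polynomially many samples, so comparable residuals are not available. Moreover, a convex bandit algorithm estimates derivatives by random perturbation, and the resulting fluctuation of $f$ acts as noise even when every $\sigma_k$ is zero.

We leave the two sources of fluctuation mixed, and separate them only in the analysis. If two sampled points satisfy $|f(X)-f(X')|\le\omega$, then $(f(X)-f(X'))^2$ is at most $\omega$ times the regret paid at those points. The algorithm's own randomization therefore contributes only an additive term.

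A second difficulty is the boundary. The usual extension of $f$ outside $\mathcal X$ rescales the observations, and hence their variances. We instead keep the sampling distribution inside $\mathcal X$ by applying the Newton update to a known distance function.

### 2.3 The Proposed Algorithm

For a failure probability $\delta$ and a sufficiently large absolute constant $C_0$, set
$$\iota=C_0\log\frac{2dK}{\rho\delta},\quad \lambda=\frac1{d\iota^3},\quad \tau=\frac1{4K},\quad B=1+2R,\quad \mathcal X_j=(1-j\tau)\mathcal X .$$
For a function $h$ on $\mathbb R^d$, define
$$g[h]=\mathbb E[h(Z)Z],\qquad H[h]=\mathbb E[h(Z)(ZZ^\top-I)].$$
The algorithm maintains a Gaussian with mean $\mu$ and precision matrix $A$. For a vector $g$ and a symmetric matrix $H$, the operation $\mathrm{Update}(g,H)$ replaces $(A,\mu)$ by
$$A^+=A^{1/2}\big(I+\tfrac\lambda2H\big)A^{1/2},\qquad \mu^+=\mu-(A^+)^{-1}A^{1/2}g .$$

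**Algorithm 1: Variance-Adaptive Newton (VAN).** Start from $\mu=0$ and $A=A_0:=d^2I$. For $t=1,\dots,\lfloor K/2\rfloor$, do the following.

1. *Boundary steps.* Let $h(z)=\mathrm{dist}(\mu+A^{-1/2}z,\mathcal X_2)$. While $\mathbb Eh(Z)>e^{-\iota/4}$, put $\tilde h=h/\mathbb Eh(Z)$, call $\mathrm{Update}(\iota^{-3}g[\tilde h],\iota^{-3}H[\tilde h])$, and recompute $h$.
2. *Sampling.* Call the current state $(\mu_t,A_t)$. Draw independent standard Gaussians $Z_t,Z_t'$, and put $X_t=\mu_t+A_t^{-1/2}Z_t$ and $X_t'=\mu_t+A_t^{-1/2}Z_t'$. Accept if $X_t,X_t'\in\mathcal X_1$ and $\|Z_t\|^2\le d\iota$.
3. *Play.* On acceptance, play $X_t$ and then $X_t'$, and let $Y_t$ be the first observation minus the second. Otherwise play $0$ twice and let $Y_t=0$.
4. *Loss step.* With $\eta_t=\big(B^2+\frac1d\sum_{s<t}Y_s^2\big)^{-1/2}$, call $\mathrm{Update}\big(\eta_tY_tZ_t,\ \eta_tY_t(Z_tZ_t^\top-I)\big)$.

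The algorithm plays $0$ in a leftover round. If the number of boundary steps ever reaches $d^2\iota^8$, it plays $0$ in all remaining rounds.

**Computational complexity.** An update takes $O(d^3)$ operations, and there are $\tilde O(K+d^2)$ updates. Step 1 needs Gaussian integrals of a known function. By Lemma A.4, it suffices to perform the test up to a factor of two and to compute $g[\tilde h]$ and $H[\tilde h]$ to accuracy $\lambda/100$. Monte Carlo integration achieves this with $\mathrm{poly}(d,K,1/\rho,1/\delta)$ Euclidean projections. We have not optimized the constants or the logarithms.

### 2.4 Regret Bounds

**Theorem 2.1.** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=\tilde O\Big(d^{3/2}\sqrt{\Lambda_K}+d^2\big(1+R+\min\{G,d\}\big)\Big).$$

For constant $R$ and $G$, the bound is $\tilde O(d^{3/2}\sqrt{\Lambda_K}+d^2)$. Without a Lipschitz assumption the additive term is $\tilde O(d^3)$. Since the regret never exceeds $K$, both cases recover the worst-case rate $\tilde O(d^{3/2}\sqrt K)$.

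**Corollary 2.2.** If all observations lie in $[0,1]$, then with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\big(d^{3/2}\sqrt{Kf^*}+d^3\big).$$

## 3 Optimality and the Price of Heteroscedasticity

### 3.1 Problem Setup

In this section $\mathcal X=\mathbb B$ and $R=1$. Let $\mathcal Q$ be the class of convex quadratic polynomials that are $1$-Lipschitz and $[0,1]$-valued on $\mathbb B$ and have a minimizer in $\frac12\mathbb B$. A noise process has *budget* $\Lambda$ if $\Lambda_K\le\Lambda$ almost surely. Define
$$\mathcal R(d,K,\Lambda)=\min\big\{d^{3/2}\sqrt\Lambda,\ d^{5/4}(K\Lambda)^{1/4}\big\}.$$
The first term attains the minimum exactly when $\Lambda\le K/d$.

### 3.2 The Hard Instances

Let $n=\lfloor d/2\rfloor$ and write an action as $(u,v)\in\mathbb R^n\times\mathbb R^n$, ignoring a leftover coordinate. For an unknown matrix $W$ and an unknown vector $\theta$, the loss is $f=f_1+f_2$, where
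$$f_1(u,v)=a\,\|\sqrt n\,v-Wu\|^2,\qquad f_2(u,v)=a\kappa\Big(\frac1{10}-\frac{\langle\theta,u\rangle}{\sqrt n}\Big)^2. \tag{3.1}$$
Here $a$ and $\kappa$ are known scales, and the entries of $W$ and $\theta$ are nearly standard Gaussian.

To learn $\theta$, the learner must move $u$ in many directions. Each such move incurs the loss $f_1$ until $Wu$ is known. The value of $f_1$ says little about $W$, because the norm of an $n$-dimensional residual is concentrated. Under constant variance, the learner can compensate by making a few costly measurements with a strong signal. Variance proportional to the loss removes that advantage.

### 3.3 Regret Bounds

Below, $d_0$ and $c_1$ are positive absolute constants, and algorithms may be randomized.

**Theorem 3.1.** Let $d\ge d_0$, $0<\Lambda\le K$ and $K\ge2d^{5/2}\sqrt\Lambda$. There is a noise process with budget $\Lambda$ such that every algorithm has
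$$\mathbb E\,\mathrm{Regret}(K)\ge c_1\,\mathcal R(d,K,\Lambda)$$
for some $f\in\mathcal Q$. The variance $\sigma_k^2$ is a known function of the observed history and of $x_k$, so the bound also holds when variances are revealed.

The next bound uses stationary noise.

**Theorem 3.2.** Let $d\ge d_0$ and $\ell_k\sim\mathrm{Bernoulli}(f(x_k))$. Every algorithm has
$$\mathbb E\,\mathrm{Regret}(K)\ge c_1\min\{d^3,\ K/d\}$$
for some $f\in\mathcal Q$ with $f^*=0$.

The second term of $\mathcal R$ is also attainable.

**Theorem 3.3.** Given a budget $0<\Lambda\le K$, there is an algorithm with expected regret $\tilde O(d^{5/4}(K\Lambda)^{1/4}+d^2)$ for every $f\in\mathcal Q$ and every noise process with that budget.

Combining Theorems 2.1 (with $\delta=1/K$), 3.1 and 3.3 gives the minimax rates.

**Corollary 3.4.** Let $d\ge d_0$, $d\le\Lambda\le K$ and $K\ge2d^{5/2}\sqrt\Lambda$, and consider noise with budget $\Lambda$.

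1. The minimax expected regret over $\mathcal Q$ is $\tilde\Theta(\mathcal R(d,K,\Lambda))$.
2. If $\Lambda\le K/d$, the minimax expected regret over all $1$-Lipschitz convex functions $f:\mathbb B\to[0,1]$ is $\tilde\Theta(d^{3/2}\sqrt\Lambda)$. Algorithm 1 attains it without knowing $\Lambda$.

**Remark 3.5.** The budget $\Lambda=K$ imposes no restriction, so the worst-case regret over $\mathcal Q$ is $\tilde O(d^{5/4}\sqrt K)$. By Theorem 3.1, any guarantee of the form $\tilde O(d^\alpha\sqrt{\Lambda_K}+\mathrm{poly}(d))$ on the same class has $\alpha\ge3/2$. For linear losses, both exponents equal $1$.

**Remark 3.6.** Theorem 3.2 shows that the term $d^3$ in Corollary 2.2 is optimal. Its instances have $\Lambda_K\le\mathrm{Regret}(K)$. Hence for $\gamma>0$, a guarantee $\tilde O(d^{3/2-\gamma}\sqrt{\Lambda_K}+d^{3-\gamma})$ is impossible even for Bernoulli losses.

## 4 Conclusion and Future Work

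The optimal variance-dependent regret for convex bandits has leading term $d^{3/2}\sqrt\Lambda$. Knowing the variances does not improve it, and neither does restricting the loss to be quadratic. Two ranges remain open. For $\Lambda<d$, our additive term $d^2$ exceeds the lower bound. For $\Lambda>K/d$, which includes constant variance, our bounds match for quadratics but not for all convex losses.

## Appendix A. Proofs from Section 2

Call a quantity *negligible* if its absolute value is at most $Pe^{-c_0\iota}$, where $c_0>0$ is an absolute constant and $P$ is a fixed polynomial in $d,K,\iota,1/\rho$. Neither $c_0$ nor $P$ may depend on $C_0$. We choose $C_0$ so large that the negligible probabilities below sum to at most $\delta$, the negligible errors sum to at most $1/2$, and $\iota$ exceeds any required absolute constant.

Put $r=1/(4\lambda\sqrt\iota)=d\iota^{5/2}/4$ and
$$Q_y(z)=\langle z,y\rangle+\tfrac\lambda4\big(\langle z,y\rangle^2-\|y\|^2\big)-2\big(\|z\|^2-d\big).$$
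Then $\mathbb EQ_y(Z)=0$, and $\|Q_y\|_2\le2r$ whenever $\|y\|\le r$. We write $\mathbb E_t$ for expectation given everything before $Z_t,Z_t'$ are drawn.

### A.1 One Update

**Lemma A.1.** Let $h:\mathbb R^d\to\mathbb R$ be convex and $\Gamma$-Lipschitz, and let $g=g[h]$ and $H=H[h]$. Then $H\succeq0$, and for $\|y\|\le r$,
$$\mathbb E[h(Z)Q_y(Z)]=\langle g,y\rangle+\tfrac\lambda4y^\top Hy-2\operatorname{tr}H\le h(y)-\mathbb Eh(Z)+(2d+r)\Gamma e^{-\iota}.$$

*Proof.* By mollification we may assume that $h$ is smooth with bounded Hessian. Let $H(b)=\mathbb E\nabla^2h(b+Z)$. Gaussian integration by parts gives $g=\mathbb E\nabla h(Z)$, $H=H(0)$ and $0\preceq H(b)\preceq\Gamma I$. We first show that
$$H(b_0+b)\succeq\tfrac12H(b_0)-\Gamma e^{-\iota}I\qquad\text{whenever }\|b\|\le\tfrac1{4\sqrt\iota}. \tag{A.1}$$
Fix a unit vector $w$, and put $\phi=w^\top\nabla^2h\,w\ge0$ and $\psi(\cdot)=w^\top H(\cdot)w$. There is nothing to prove in direction $w$ unless $\psi(b_0)\ge\Gamma e^{-\iota}$. In that case Jensen's inequality gives, for every real $s$,
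$$\Gamma\ge\psi(b_0+sb)=e^{-s^2\|b\|^2/2}\,\mathbb E\big[\phi(b_0+Z)e^{s\langle b,Z\rangle}\big]\ge\psi(b_0)\,e^{s\alpha-s^2\|b\|^2/2},$$
where $\alpha=\mathbb E[\phi(b_0+Z)\langle b,Z\rangle]/\psi(b_0)$. Maximizing over $s$ shows that $\alpha^2\le2\iota\|b\|^2\le1/8$. Taking $s=1$ now gives $\psi(b_0+b)\ge\psi(b_0)/2$, which proves (A.1).

Let $m(b,s)=\mathbb Eh(b+sZ)$. This function is convex in $s$, and $\partial_sm(b,1)=\operatorname{tr}H(b)$. With $b=\lambda y$, convexity gives
$$(1-\lambda)m(0,1)+\lambda h(y)\ge m(b,1-\lambda)\ge m(b,1)-\lambda\operatorname{tr}H(b).$$
By (A.1) we have $\operatorname{tr}H(b)\le2\operatorname{tr}H+2d\Gamma e^{-\iota}$. By (A.1) and Taylor's formula,
$$m(b,1)\ge m(0,1)+\langle g,b\rangle+\tfrac14b^\top Hb-\tfrac12\|b\|^2\Gamma e^{-\iota}.$$
Substitute these two bounds and divide by $\lambda$. ∎

For a point $x$, define
$$y=A^{1/2}(x-\mu),\qquad \Phi=\tfrac12\|y\|^2,\qquad \Psi=\Phi-\tfrac4\lambda\log\det A .$$
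Consider $\mathrm{Update}(g,H)$, and suppose that $D=\frac\lambda2H$ has $\|D\|\le\frac12$. Direct expansion gives $\Phi^+=\frac12y^\top(I+D)y+\langle g,y\rangle+\frac12g^\top(I+D)^{-1}g$. Therefore
$$\Phi^+-\Phi\le\langle g,y\rangle+\tfrac\lambda4y^\top Hy+\|g\|^2,\qquad \log\frac{\det A^+}{\det A}\ge\operatorname{tr}D-\|D\|_F^2, \tag{A.2}$$
and so
$$\Psi^+-\Psi\le\langle g,y\rangle+\tfrac\lambda4y^\top Hy-2\operatorname{tr}H+\|g\|^2+\lambda\|H\|_F^2. \tag{A.3}$$

### A.2 High-Probability Events

Since $|Y_t|\le B$, the step sizes satisfy
$$|\eta_tY_t|\le1,\qquad \sum_t\eta_t^2Y_t^2\le d\iota. \tag{A.4}$$
The second bound follows by summing $\eta_t^2Y_t^2/d=\eta_t^2/\eta_{t+1}^2-1\le2\log(\eta_t^2/\eta_{t+1}^2)$. In a loss step, the matrix $D_t=\frac\lambda2\eta_tY_t(Z_tZ_t^\top-I)$ has norm at most $1/(2\iota^2)$.

Since $\mathcal X_1+\tau\rho\mathbb B\subseteq\mathcal X$, the loss is $G'$-Lipschitz on $\mathcal X_1$, where $G'=\min\{G,1/(\tau\rho)\}$. For the analysis only, define
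$$\bar f(x)=\min_{x'\in\mathcal X_1}\{f(x')+G'\|x-x'\|\}.$$
This function is convex and $G'$-Lipschitz on $\mathbb R^d$. It equals $f$ on $\mathcal X_1$ and is at least $f^*$ everywhere. Put $h_t(z)=\bar f(\mu_t+A_t^{-1/2}z)$ and $\Delta_t=\mathbb Eh_t(Z)-f^*\ge0$.

After Step 1, Markov's inequality gives $\mathbb P_t(X_t\notin\mathcal X_1)\le e^{-\iota/4}/(\tau\rho)$. Rejection therefore has negligible probability. If $A_t\succeq A_0/2$, then for every $q$ with $\mathbb Eq(Z)=0$ and $\|q\|_2\le1$,
$$\mathbb E_t[Y_tq(Z_t)]=\mathbb E[h_t(Z)q(Z)]+\text{negligible}. \tag{A.5}$$
Indeed, the noise contributes zero. By Hölder's inequality, removing the acceptance indicator costs at most $\big(\mathbb E_t|\bar f(X_t)-\bar f(X_t')|^4\,\mathbb P_t(\text{reject})\big)^{1/4}$. Once the indicator is removed, the term involving $X_t'$ vanishes by independence.

**Lemma A.2.** Let $q_t$ be a predictable sequence of polynomials of degree at most two, with $\|q_t\|_2\le1$. Outside an event of negligible probability, for all $t$,
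$$|q_t(Z_t)|\le\iota,\qquad \Big|\sum_{s\le t}\eta_s\big(Y_sq_s(Z_s)-\mathbb E_s[Y_sq_s(Z_s)]\big)\Big|\le6\sqrt d\,\iota^2 .$$

*Proof.* Lemma C.1 with $p=\iota/e$ gives $\mathbb P_t(|q_t(Z_t)|>\iota)\le e^{-\iota/e}$. Setting the summand to zero on this event changes its conditional mean negligibly. By (A.4) and Lemma C.3, we have $\sum_t\mathbb E_t[\eta_t^2Y_t^2]\le4d\iota$ outside a negligible event. The truncated martingale then has increments at most $2\iota$ and total conditional variance at most $4d\iota^3$. Apply Lemma C.2. ∎

**Lemma A.3.** Outside an event of negligible probability, $A\succeq A_0/2$ at all times.

*Proof.* Let $p=\iota$ and $P_t=A_t^{-p}/\operatorname{tr}A_t^{-p}$. Apply Lemma A.2 to $q_t(z)=(z^\top P_tz-1)/\sqrt2$, and argue by induction over the updates.

Boundary steps increase $A$, so they decrease $\operatorname{tr}A^{-p}$. For a loss step, use Lemma C.4 and the inequality $(1+s)^{-p}\le1-ps+2p^2s^2$, valid for $|s|\le1/(4p)$. They show that $\log\operatorname{tr}A^{-p}$ increases by at most
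$$-p\operatorname{tr}(P_tD_t)+2p^2\operatorname{tr}(P_tD_t^2).$$
Here $\operatorname{tr}(P_tD_t)=\lambda\eta_tY_tq_t(Z_t)/\sqrt2$. By the induction hypothesis and (A.5), its conditional mean equals $\frac{\lambda\eta_t}2\operatorname{tr}(P_tH[h_t])\ge0$ up to a negligible error. The first terms therefore sum to at most $6p\lambda\sqrt d\,\iota^2+1\le7$.

Also, $\operatorname{tr}(P_tD_t^2)\le\lambda^2d\iota^2\eta_t^2Y_t^2$, so the second terms sum to at most $2/\iota\le1$. Hence $\|A^{-1}\|\le(e^8d)^{1/p}\|A_0^{-1}\|\le2\|A_0^{-1}\|$. ∎

### A.3 The Invariant

We track the $2d$ points
$$\mathcal C=\{(1-3\tau)x^*\pm\tau\rho\,e_i:\ 1\le i\le d\},$$
where $e_i$ are the coordinate vectors. They lie in $\mathcal X_2$, and convexity gives $f(x)\le f^*+3\tau$ for each of them. If $\|x-\mu\|_A\le r$ for all $x\in\mathcal C$, then $A_{ii}\le(r/(\tau\rho))^2$ for all $i$. Hadamard's inequality then gives
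$$\log\det(2A)\le d\iota. \tag{A.6}$$

**Lemma A.4.** Suppose that $A\succeq A_0/2$, $x\in\mathcal C$ and $\|x-\mu\|_A\le r$. A boundary step has $\|D\|\le1/2$ and decreases $\Psi$ by at least $\iota^{-3}/2$. This remains true if the threshold in Step 1 changes by a factor of two. It also remains true if $g[\tilde h]$ and $H[\tilde h]$ are replaced by a vector and a positive semidefinite matrix within $\lambda/100$ of them, in Euclidean and Frobenius norm respectively.

*Proof.* The function $\tilde h$ is convex, nonnegative and $3e^{\iota/4}$-Lipschitz. It has mean $1$ and vanishes at $y=A^{1/2}(x-\mu)$. By Lemma C.1, $\|\tilde h\|_2^2\le e^\iota$. For any polynomial $q$ of degree at most two, Hölder's inequality and Lemma C.1 give
$$|\mathbb E[\tilde h(Z)q(Z)]|\le\|\tilde h\|_1^{1-2/\iota}\|\tilde h\|_2^{2/\iota}\|q\|_\iota\le e\iota\|q\|_2 .$$
Thus $\|g[\tilde h]\|\le4\iota$ and $\|H[\tilde h]\|_F\le4\iota$, which gives $\|D\|\le1/2$. By (A.3) and Lemma A.1,
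$$\Psi^+-\Psi\le-\iota^{-3}(1-\text{negligible})+O(\iota^{-4}).$$
The permitted errors add at most $\iota^{-3}(r+\lambda r^2/4+2\sqrt d)\lambda/100\le\iota^{-3}/100$ to the linear terms of (A.3). ∎

**Lemma A.5.** Outside an event of negligible probability, the following holds after every update and for every $x\in\mathcal C$. If $N_b$ boundary steps and $t$ loss steps have been made, then
$$\tfrac12\|x-\mu\|_A^2+\sum_{s\le t}\eta_s\Delta_s+\frac{N_b}{2\iota^3}\le\frac{r^2}2 .$$

*Proof.* For each $x\in\mathcal C$, put $y_s=A_s^{1/2}(x-\mu_s)$ and apply Lemma A.2 to $q_s=\mathbb 1\{\|y_s\|\le r\}\,Q_{y_s}/(2r)$. Assume also the event of Lemma A.3. The claim holds initially. Suppose that it held before each update so far.

By (A.3), loss step $s$ increases $\Psi$ by at most $\eta_sY_sQ_{y_s}(Z_s)+2d\iota\,\eta_s^2Y_s^2$. By (A.5) and Lemma A.1,
$$\mathbb E_s[Y_sQ_{y_s}(Z_s)]\le-\Delta_s+3\tau+\text{negligible}.$$
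Initially $\Psi\le d^2/2$. Sum over the updates, using Lemma A.2, Lemma A.4 and (A.4):
$$\Psi+\sum_{s\le t}\eta_s\Delta_s+\frac{N_b}{2\iota^3}\le\frac{d^2}2+1+12r\sqrt d\,\iota^2+2d^2\iota^2 .$$
The last update at most doubled $A$, so (A.6) gives $\Phi-\Psi=\frac4\lambda\log\det A\le4d^2\iota^4$. The left side of the claim is therefore $O(d^2\iota^{9/2})$. For large $C_0$ this is below $r^2/2=d^2\iota^5/32$. ∎

### A.4 Regret Analysis

*Proof of Theorem 2.1.* By Lemma A.5, the cap on boundary steps is never reached. Let $V=\sum_tY_t^2$. Every step size is at least $1/(B+\sqrt{V/d})$ and every $\Delta_t$ is nonnegative, so
$$\sum_t\Delta_t\le\tfrac{r^2}2\big(B+\sqrt{V/d}\big).$$
The two rounds of step $t$ have total regret in $[0,2]$. Its conditional mean is at most $2\Delta_t$ plus a negligible term. Lemma C.3 gives
$$\mathrm{Regret}(K)\le4\sum_t\Delta_t+O(\iota)=\tilde O\big(d^2B+d^{3/2}\sqrt V\big). \tag{A.7}$$

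It remains to bound $V$. By Lemma A.3, $h_t$ is $(\sqrt2G/d)$-Lipschitz. By Gaussian concentration, outside a negligible event every accepted pair satisfies
$$|f(X_t)-f(X_t')|\le\omega:=\min\{1,\ 2\sqrt\iota\,G/d\}.$$
The same difference is also at most the regret of the pair. Applying Lemma C.3 to $\epsilon_k^2/R^2$, we obtain
$$V\le3\omega\,\mathrm{Regret}(K)+3\sum_k\epsilon_k^2\le3\omega\,\mathrm{Regret}(K)+6\Lambda_K+3R^2\iota .$$
Insert this into (A.7) and solve the quadratic inequality. The result is $\mathrm{Regret}(K)=\tilde O(d^{3/2}\sqrt{\Lambda_K}+d^2B+d^3\omega)$. ∎

*Proof of Corollary 2.2.* Here $R=1$ and $\sigma_k^2\le\mathbb E[\ell_k^2\mid\mathcal F_k]\le f(x_k)$. Hence $\Lambda_K\le Kf^*+\mathrm{Regret}(K)$. Substitute this into Theorem 2.1 and solve for the regret. ∎

## Appendix B. Proofs from Section 3

### B.1 The Prior and the Noise

Let $\beta=1/2000$, $1\le\kappa\le\sqrt n$ and $0<a\le1/(24n)$. The parameter $\vartheta=(W,\theta)$ ranges over
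$$\Theta=\big\{\|W\|\le3\sqrt n,\ \ \big|\|\theta\|^2-n\big|\le\beta n\big\}.$$
For $\vartheta\in\Theta$, the loss (3.1) satisfies $f_1\le10an$ and $f_2\le2a\kappa$ on $\mathbb B$. Consequently
$$f\le f_1+\kappa f_2\le12an\le\tfrac12 . \tag{B.1}$$
The loss has the form $a\|Lx-b\|^2$ with $\|L\|^2\le12n$, so its Lipschitz constant on $\mathbb B$ is at most $24an\le1$. It vanishes at $u^*=\sqrt n\,\theta/(10\|\theta\|^2)$, $v^*=Wu^*/\sqrt n$, a point of norm less than $1/2$. Thus $f\in\mathcal Q$ and $f^*=0$.

Call a density $p$ on $\Theta$ *regular* if $\sqrt p$, extended by zero, is Lipschitz. Let $w_1,\dots,w_n$ be the rows of $W$. For a block $z\in\{w_1,\dots,w_n,\theta\}$, define the Fisher information $J_z$, and combine these $n\times n$ matrices into $M$:
$$J_z(p)=4\int\nabla_z\sqrt p\,(\nabla_z\sqrt p)^\top d\vartheta,\qquad M(p)=J_\theta(p)+\frac\beta n\sum_{i=1}^nJ_{w_i}(p).$$

**Lemma B.1.** For all sufficiently large $n$, there is a regular density $p_1$ with $\log\det M(p_1)\le3\beta n$.

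*Proof.* Let $\varphi$ be the standard Gaussian density of $\vartheta$. Define
$$\Theta'=\big\{\|W\|\le2.5\sqrt n,\ \big|\|\theta\|^2-n\big|\le\beta n/2\big\},\qquad \chi(\vartheta)=(1-\mathrm{dist}(\vartheta,\Theta'))_+ .$$
For large $n$, the $1$-Lipschitz function $\chi$ is supported in $\Theta$. The Gaussian measure of $\Theta'$ tends to $1$, and hence so does $z_n=\int\chi^2\varphi$.

Take $p_1=\chi^2\varphi/z_n$. Since $2\nabla\sqrt{p_1}=(2\nabla\chi-\chi\vartheta)\sqrt{\varphi/z_n}$, for large $n$ we have
$$\operatorname{tr}J_\theta\le\frac{(2+\sqrt n)^2}{z_n}\le(1+\beta)n,\qquad \sum_i\operatorname{tr}J_{w_i}\le\frac{(2+n)^2}{z_n}\le2n^2 .$$
Thus $\operatorname{tr}M(p_1)\le(1+3\beta)n$. The arithmetic–geometric mean inequality finishes the proof. ∎

**Lemma B.2.** For every regular density $p$ and every action $(u,v)$,
$$\mathrm{Cov}_p(\theta)\succeq M(p)^{-1},\qquad \mathbb E_pf_1(u,v)\ge\beta an\,u^\top M(p)^{-1}u .$$

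*Proof.* For a block $z$ and vectors $b,b'$, integration by parts and the Cauchy–Schwarz inequality give
$$\langle b,b'\rangle=-\int\langle b,z-\mathbb E_pz\rangle\langle b',\nabla_zp\rangle\,d\vartheta\le\|b\|_{\mathrm{Cov}_p(z)}\|b'\|_{J_z}.$$
So $J_z$ is invertible and $\mathrm{Cov}_p(z)\succeq J_z^{-1}$, which is the Cramér–Rao inequality. The first claim follows because $M\succeq J_\theta$. For the second, convexity of the matrix inverse gives
$$\mathbb E_pf_1\ge a\sum_iu^\top J_{w_i}^{-1}u\ge an\,u^\top\Big(\frac1n\sum_iJ_{w_i}\Big)^{-1}u\ge\beta an\,u^\top M^{-1}u.\qquad∎$$

Draw $\vartheta$ from $p_1$, and let $p_k$ be the posterior before the observation of round $k$. Given the history, the action $x_k=(u_k,v_k)$ is independent of $\vartheta$. Put $m_k=\mathbb E_{p_k}f(x_k)$, so that the Bayesian regret is $\mathbb E\sum_km_k$.

We use two noise models. In each, $\mathcal I_k$ denotes the Fisher information of $\ell_k$ about its mean.

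- **Model I.** The observation is $\mathrm{Bernoulli}(f(x_k))$, and we set $\kappa=c=1$. By (B.1), $\mathcal I_k=1/(f(1-f))\le2/f$, where $f=f(x_k)>0$ for almost every $\vartheta$.
- **Model II.** For a constant $c>0$, the observation is $f(x_k)+s_k\zeta_k$, where
$$s_k^2=c\,\mathbb E_{p_k}[f_1(x_k)+\kappa f_2(x_k)].$$
The $\zeta_k$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Here $\mathcal I_k=\pi^2/s_k^2$ and $\sigma_k^2\le s_k^2$.

In both models,
$$\mathbb E_{p_k}\big[(f_1(x_k)+\kappa f_2(x_k))\,\mathcal I_k\big]\le10/c. \tag{B.2}$$
The square root of the likelihood is Lipschitz in $\vartheta$ near $\Theta$. For Model I, this holds because $\sqrt{f(x_k)}$ is the norm of an affine function of $\vartheta$. Every posterior $p_k$ is therefore regular.

### B.2 Information Costs Regret

**Lemma B.3.** In either model, every algorithm has Bayesian regret at least
$$\min\{\beta^2cn^3/40,\ a\kappa K/400\}.$$

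*Proof.* Write $M_k=M(p_k)$, and let $\nu(\ell\mid\vartheta)$ be the likelihood in round $k$. Condition on the history and on $x_k$. When we average over $\ell_k$, the normalizing constant in Bayes' rule cancels:
$$\mathbb E\,J_z(p_{k+1})=4\iint\nabla_z\sqrt{p_k\nu}\,(\nabla_z\sqrt{p_k\nu})^\top d\vartheta\,d\ell=J_z(p_k)+\mathbb E_{p_k}\big[\mathcal I_k\nabla_zf\,\nabla_zf^\top\big].$$
The integral over $\ell$ is a sum in Model I. The cross terms vanish because $\int\sqrt\nu\,\nabla_z\sqrt\nu\,d\ell=0$.

Differentiating (3.1) gives
$$\frac1n\sum_i\nabla_{w_i}f\,\nabla_{w_i}f^\top=\frac{4a}nf_1\,u_ku_k^\top,\qquad \nabla_\theta f\,\nabla_\theta f^\top=\frac{4a}n\kappa f_2\,u_ku_k^\top .$$
By (B.2), $\mathbb EM_{k+1}\preceq M_k+\frac{40a}{cn}u_ku_k^\top$. Concavity of $\log\det$ and Lemma B.2 now give
$$\mathbb E\log\det M_{k+1}-\log\det M_k\le\frac{40a}{cn}\,u_k^\top M_k^{-1}u_k\le\frac{40\,m_k}{\beta cn^2}. \tag{B.3}$$

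Suppose that the Bayesian regret is at most $\beta^2cn^3/40$. Summing (B.3) and using Lemma B.1, we get $\mathbb E\log\det M_k\le4\beta n$ for every $k\le K$. By Lemma B.2, the arithmetic–geometric mean inequality and Jensen's inequality,
$$\mathbb E\operatorname{tr}\mathrm{Cov}_{p_k}(\theta)\ge n\,\mathbb E\,e^{-\frac1n\log\det M_k}\ge(1-4\beta)n .$$
Since $\|\theta\|^2\le(1+\beta)n$, the posterior mean $\bar\theta_k$ satisfies $\mathbb E\|\bar\theta_k\|^2\le5\beta n=n/400$. Hence $\mathbb E\langle\theta,u_k\rangle=\mathbb E\langle\bar\theta_k,u_k\rangle\le\sqrt n/20$. By Jensen's inequality,
$$\mathbb Ef_2(x_k)\ge a\kappa\big(\tfrac1{10}-\tfrac1{20}\big)^2=\frac{a\kappa}{400}$$
in every round. Summing over the rounds proves the lemma. ∎

*Proof of Theorem 3.2.* Apply Lemma B.3 to Model I with $a=1/(24n)$. Some $\vartheta\in\Theta$ has expected regret at least the Bayesian regret. ∎

*Proof of Theorem 3.1.* Use Model II with
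$$\kappa=\max\Big\{1,\sqrt{\frac{n\Lambda}K}\Big\},\qquad c=\sqrt{\frac\Lambda{12\kappa n^3}},\qquad a=\frac{cn^3}{\kappa K}.$$
The hypotheses give $\kappa\le\sqrt n$ and $a\le1/(24n)$. By (B.1), $s_k^2\le12can=n\Lambda/(\kappa^2K)\le1$, so the noise is bounded by $1$.

To enforce the budget, let $k_0$ be the first round with $\sum_{k\le k_0}s_k^2>\Lambda$, and use no noise from round $k_0$ onward. This capped process has budget $\Lambda$. Its variances depend only on the observed history and the current action.

Let an algorithm have Bayesian regret $\bar R$ against the capped process. Since $s_k^2\le c\kappa m_k$,
$$\bar R\ge\mathbb E\sum_{k\le\min\{k_0,K\}}m_k\ge\frac\Lambda{c\kappa}\,\mathbb P(k_0\le K)=12cn^3\,\mathbb P(k_0\le K).$$
Define a second algorithm for the uncapped model. It follows the first algorithm before round $k_0$, and plays $0$ from then on. It can recognize round $k_0$ from the history and the proposed action. Since $Kf(0)=cn^3/100$, its Bayesian regret is at most
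$$\bar R+\mathbb P(k_0\le K)\,cn^3/100\le2\bar R .$$
As $a\kappa K=cn^3$, Lemma B.3 gives $\bar R\ge\beta^2cn^3/80$. Finally,
$$cn^3=\frac1{\sqrt{12}}\min\big\{n^{3/2}\sqrt\Lambda,\ n^{5/4}(K\Lambda)^{1/4}\big\}.\qquad∎$$

### B.3 Proof of Theorem 3.3

Write $f(x)=f^*+\frac12\|x-x^*\|_S^2$. The bound $f\le1$ on $\mathbb B$ implies $\|S\|\le8$. Put
$$U=\max\{d^{5/4}(K\Lambda)^{1/4},\ d^2\},\qquad N=\lceil U^2/d^3\rceil\ge d .$$
Use the parameters of Section 2.3 with $\rho=1$ and $\delta=1/K$. The algorithm first learns a metric and then runs gradient descent in that metric. It stops when $K$ rounds are used, and it replaces any infeasible action by $0$.

**Phase 1.** Run $N$ iterations of Algorithm 1 with the following changes.

- Omit the boundary steps, and start from $A_0=32d\iota I$.
- Use the constant step size $\eta=\frac13\sqrt{d/N}$.
- Call $\mathrm{Update}\big(\eta Y_tZ_t/\sqrt d,\ \eta Y_t(Z_tZ_t^\top-I)\big)$, and then project $\mu$ onto $\frac12\mathbb B$ in the norm of the new $A$.

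We have $|\eta Y_t|\le1$ and $\sum_t\eta^2Y_t^2\le d$. While $A_t\succeq A_0/2$, both sampled points lie in $\frac34\mathbb B$ except with negligible probability. So (A.5) holds with $\bar f$ replaced by the polynomial $f$, and the proofs of Lemmas A.2 and A.3 apply unchanged.

The set $\mathcal C$ lies in $\frac12\mathbb B$, so the projection does not increase $\Phi$ for $x\in\mathcal C$. By (A.2),
$$\Phi^+-\Phi\le\frac\eta{\sqrt d}Y_t\tilde Q_y(Z_t)+\iota\eta^2Y_t^2,\qquad \tilde Q_y(z)=\langle z,y\rangle+\frac{\sqrt d\lambda}4\big(\langle z,y\rangle^2-\|y\|^2\big).$$
Because $f$ is quadratic and $H[h_t]\succeq0$,
$$\mathbb E[h_t(Z)\tilde Q_y(Z)]\le\langle g[h_t],y\rangle+\tfrac12y^\top H[h_t]y=f(x)-f(\mu_t).$$
Let $r'=\sqrt d\,\iota^3$. If $\|y\|\le r'$, then $\|\tilde Q_y\|_2\le2r'$. Apply Lemma A.2 and induct as in Lemma A.5. For all $t\le N$ and $x\in\mathcal C$,
$$\tfrac12\|x-\mu_{t+1}\|_{A_{t+1}}^2+\frac\eta{\sqrt d}\sum_{s\le t}\big(f(\mu_s)-f^*\big)\le5d\iota+1+12r'\iota^2\le\frac{r'^2}2. \tag{B.4}$$
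In particular, $\sum_t(f(\mu_t)-f^*)=\tilde O(d\sqrt N)$.

The argument for (A.6) gives $\log\det A\le d\iota$ throughout. Also $\sum_t\|D_t\|_F^2\le d$. Sum the second inequality in (A.2), and apply (A.5) and Lemma A.2 to $q(z)=(\|z\|^2-d)/\sqrt{2d}$. This gives $\frac{\lambda\eta}2\sum_t\operatorname{tr}(A_t^{-1}S)\le3d\iota$, that is,
$$\sum_{t\le N}\operatorname{tr}(A_t^{-1}S)=\tilde O(d^{3/2}\sqrt N). \tag{B.5}$$
Up to a negligible term, each round of iteration $t$ has conditional expected regret at most $f(\mu_t)-f^*+\frac12\operatorname{tr}(A_t^{-1}S)$. Phase 1 therefore costs $\tilde O(d^{3/2}\sqrt N)=\tilde O(U)$. Its failure event adds at most $K\delta=1$ to the expected regret of the whole algorithm.

**Phase 2.** Let $\bar A=\frac1N\sum_{t\le N}A_t$, and let $\bar\mu$ minimize $\frac1N\sum_{t\le N}\|\cdot-\mu_t\|_{A_t}^2$ over $\frac12\mathbb B$. Lemma A.3, (B.4), (B.5) and convexity of the matrix inverse give
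$$\bar A\succeq16d\iota I,\qquad \|x-\bar\mu\|_{\bar A}\le r'\ \ (x\in\mathcal C),\qquad \operatorname{tr}(\bar A^{-1}S)=\tilde O(d^3/U).$$

Put $\alpha=d\sqrt\Lambda/U\le1$ and $\gamma=d/U\le1$. Start from $\mu=\bar\mu$ and repeat the following.

1. Draw $\xi$ uniformly from the sphere of radius $\sqrt d$.
2. Play $\mu+\alpha\bar A^{-1/2}\xi$ and $\mu-\alpha\bar A^{-1/2}\xi$, observing $\ell$ and $\ell'$. Both points lie in $\mathbb B$.
3. Set $\hat g=(\ell-\ell')\xi/(2\alpha)$, and replace $\mu$ by the $\bar A$-projection of $\mu-\gamma\bar A^{-1/2}\hat g$ onto $\frac12\mathbb B$.

Since $f$ is quadratic, $\hat g$ has conditional mean $g=\bar A^{-1/2}\nabla f(\mu)$. If $\sigma^2,\sigma'^2$ are the variances of the two observations, then
$$\mathbb E\|\hat g\|^2=d\|g\|^2+\frac d{4\alpha^2}\mathbb E[\sigma^2+\sigma'^2],\qquad d\|g\|^2\le\frac{\|\nabla f(\mu)\|^2}{16}\le f(\mu)-f^* .$$
Let $F$ be the expected sum of $f(\mu)-f^*$ over the iterates. The usual telescoping bound for projected gradient descent, with a comparator in $\mathcal C$, gives
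$$F\le1+\frac{r'^2}{2\gamma}+\frac\gamma2\Big(F+\frac{d\Lambda}{4\alpha^2}\Big)\le1+\frac{\iota^6U}2+\frac F2+\frac U8 .$$
So $F=\tilde O(U)$. The perturbations add expected regret at most
$$K\alpha^2\operatorname{tr}(\bar A^{-1}S)=\tilde O(d^5K\Lambda/U^3)=\tilde O(U).$$
The total expected regret is $\tilde O(U)$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1** (Gaussian inequalities; Janson, 1997; Boucheron et al., 2013). If $q$ is a polynomial of degree at most two and $p\ge2$, then $\|q\|_p\le(p-1)\|q\|_2$. If $h$ is $\Gamma$-Lipschitz, then $\mathrm{Var}\,h(Z)\le\Gamma^2$ and $\mathbb P(|h(Z)-\mathbb Eh(Z)|>s)\le2e^{-s^2/(2\Gamma^2)}$.

**Lemma C.2** (Freedman, 1975). Let $\xi_s$ be martingale differences with $|\xi_s|\le b$, and fix $v>0$. With probability at least $1-2e^{-\iota}$, we have $|\sum_{s\le t}\xi_s|\le\sqrt{2v\iota}+\frac23b\iota$ for every $t$ at which the conditional variances sum to at most $v$.

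**Lemma C.3.** Let $\xi_s\in[0,1]$ be adapted, with conditional means $\bar\xi_s$. With probability at least $1-2e^{-\iota}$, for all $t$,
$$\sum_{s\le t}\xi_s\le2\sum_{s\le t}\bar\xi_s+\iota,\qquad \sum_{s\le t}\bar\xi_s\le2\sum_{s\le t}\xi_s+2\iota .$$

*Proof.* Both $\exp\sum_s(\xi_s-2\bar\xi_s)$ and $\exp\sum_s(\bar\xi_s/2-\xi_s)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma C.4** (Lieb–Thirring; Araki, 1990). For positive definite matrices $P,Q$ and $p\ge1$, $\operatorname{tr}(P^{1/2}QP^{1/2})^p\le\operatorname{tr}(P^pQ^p)$.
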